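# Smoothed Approximability of Vehicle Routing with Compatibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum makespan vehicle routing with compatibility constraints has logarithmic approximability in the worst case. We show that this threshold does not survive independent noise in the compatibilities. Consider any single-depot instance on a symmetric metric, with $N$ customers and vehicles in total, and flip each vehicle–customer compatibility independently with probability $\sigma\le 1/2$. We give a randomized algorithm whose approximation ratio is $O(\log(1/\sigma)+\log\log N)$ with high probability. For $1/N\le\sigma\le 1/\ln N$ this is optimal up to a constant factor, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. If the noise only deletes compatible pairs, at a constant rate $\sigma\le 1/2$, the same algorithm has ratio $O(\sqrt{\log N\log\log N})$. In that case a ratio of $(\log N)^{1/3-o(1)}$ is unavoidable under the same assumption.

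**Keywords** vehicle routing, minimum makespan, approximation algorithm, smoothed analysis

## 1 Introduction

In a min-max Vehicle Routing Problem (VRP), a fleet leaves a depot to serve a set of customers, and the longest route should be as short as possible. Constant-factor approximations are known when any vehicle may serve any customer [7, 9, 10]. This assumption fails in applications such as home health care, where a patient can only be seen by a suitable team.

Yu, Nagarajan and Shen [19] studied this setting as the VRP with compatibility constraints (VRPCC). For $n$ customers they gave a $(2\lceil\ln n\rceil+1)$-approximation algorithm and proved $(1-o(1))\ln n$ hardness. In their experiments the compatibilities were drawn at random, and the solutions found were far better than the guarantee.

In this paper, we ask whether randomness in the compatibilities makes the problem provably easier. We follow the approach of smoothed analysis [18]: an adversary chooses both the metric and the compatibilities, and the latter are then perturbed. We find that even an inverse polylogarithmic rate of random flips improves the approximation ratio exponentially.

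### 1.1 Problem Definition and Formulation

We are given nodes $V=\{0,1,\dots,n\}$, with depot $0$ and customers $V^+=V\setminus\{0\}$. The distances $c_{uv}\ge0$ are symmetric and satisfy the triangle inequality. There is a fleet $K$ of $m$ vehicles, and customer $v$ is compatible with a set $K_v\subseteq K$.

A solution assigns every customer to a compatible vehicle, and gives each vehicle a tour through the depot and its customers. Its makespan is the largest tour length, and $OPT$ is the minimum makespan. The instance is feasible if no $K_v$ is empty. We write $N=n+m$, and call $\eta=\min_v|K_v|/m$ the *density*.

In a random instance, the metric and numbers $p_{kv}$ are fixed arbitrarily. Then $k\in K_v$ with probability $p_{kv}$, independently over all pairs. For $0<\sigma\le1/2$, the instance is

- *$\sigma$-thinned* if $p_{kv}\le1-\sigma$ for all $k,v$;
- *$\sigma$-smooth* if $\sigma\le p_{kv}\le1-\sigma$ for all $k,v$.

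Deleting each compatible pair of an arbitrary instance with probability $\sigma$ gives a $\sigma$-thinned instance. Flipping each pair with probability $\sigma$ gives a $\sigma$-smooth one. The test instances of [19] are $0.3$-smooth.

An algorithm sees $\sigma$ and the sets $K_v$, but not the probabilities. It is compared with the optimum of the realized instance. It *succeeds with ratio $\alpha$* if the instance is infeasible or it returns a solution of makespan at most $\alpha\cdot OPT$. It *has ratio $\alpha(N)$* on a class if it succeeds with probability at least $2/3$ on every sufficiently large member.

### 1.2 Main Results

In the two hardness results, $\gamma>0$ is an absolute constant and algorithms run in randomized polynomial time.

**Theorem 1.** *The following hold even on tree metrics.*

*(a) Let $\sigma=\sigma(N)$ be rational and computable in time polynomial in $N$. No algorithm has ratio $\gamma\min\{\ln(1/\sigma),\ln N\}$ on $\sigma$-smooth instances, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

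*(b) No algorithm has ratio $\gamma\ln\ln N$ on the $\frac12$-thinned instances that have $\eta\ge1/\ln N$ with probability $1-o(1)$, unless $\mathcal{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$.*

**Theorem 2.** *No algorithm has ratio $\gamma(\ln N)^{1/3}/(\ln\ln N)^{2/3}$ on $\frac12$-thinned instances, even on star metrics, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

Our main result is the following algorithm.

**Theorem 3.** *There is a randomized polynomial-time algorithm that, on every $\sigma$-thinned instance, succeeds with probability $1-O(N^{-2})$ with ratio*
$$O\Big(\lambda+\sqrt{\lambda\ln(1/\eta)}\Big),\qquad\text{where }\lambda=\Theta\big(\ln(1/\sigma)+\ln\ln N\big).$$

**Corollary 4.** *The ratio is $O(\log(1/\sigma)+\log\log N)$ on $\sigma$-smooth instances. For constant $\sigma$, it is $O(\sqrt{\log N\log\log N})$ on $\sigma$-thinned instances.*

Under the stated complexity assumptions, we obtain the following picture.

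| Instances | Upper bound | Hardness |
|---|---|---|
| Worst case [19] | $O(\log n)$ | $\Omega(\log n)$ |
| Smooth, $1/N\le\sigma\le1/\ln N$ | $O(\log(1/\sigma))$ | $\Omega(\log(1/\sigma))$ |
| Smooth, constant $\sigma$ | $O(\log\log N)$ | no superconstant bound |
| Thinned, constant $\sigma$, $\eta\ge1/\ln N$ | $O(\log\log N)$ | $\Omega(\log\log N)$ |
| Thinned, constant $\sigma$ | $(\log N)^{1/2+o(1)}$ | $(\log N)^{1/3-o(1)}$ |

The idea behind Theorem 3 is that noise forces redundancy. A coarse description of an optimal solution is short, so it cannot be tuned to many coin flips. It follows that most customers have several compatible vehicles passing close by. We write this property into a linear program and round it with far fewer than $\log n$ samples per vehicle. The customers that are missed are then served by short detours. The main difficulty is to keep these detours from piling up on a few vehicles. See Section 3 for details.

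Theorem 2 shows that this difficulty is real. Its proof uses a grid of reserve vehicles that absorbs independent deletions, but cannot absorb the correlated omissions of an approximate set cover. See Section 2 for details.

### 1.3 Related Work

Constant-factor algorithms are known for min-max tour and tree covers [7, 9] and for nonuniform speeds [10, 12]. They are also known when each customer is compatible either with one vehicle type or with all types [15]. Smoothed analyses of routing have mostly perturbed the coordinates of points [6], and purely random covering problems are studied in [1]. To our knowledge, the $O(\log n)$ ratio of [19] was the best known on general metrics even when every $p_{kv}$ equals $1/2$.

We use several ideas from earlier work. Our reductions rely on the rotation device of [19], the partition gadget of Lund and Yannakakis [13], and the hardness results in [5, 8, 17]. The algorithm uses arborescence packing [2, 14], filtering of balls as in Ravi and Salman [16], and tour splitting [9]. Bounds on lightly covered elements also drive geometric set cover algorithms [4]. Sampling followed by local repair gives a doubly logarithmic ratio for inventory routing [3]. Our tail bound adapts the deletion method for upper tails [11].

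## 2 Hardness of Approximation for Noisy VRPCC

In this section, "with high probability" means with probability $1-o(1)$.

### 2.1 Smooth and Dense Instances

A label cover instance is a bipartite graph with edge weights $\omega_e>0$ summing to one, a label set $\mathbb Z_q$, and a partial map $\pi_e$ for each edge $e=(u,w)$. Labels $a$ for $u$ and $b$ for $w$ satisfy $e$ if $\pi_e(a)=b$. The *value* is the largest weight that a labeling can satisfy. Let $\omega_x$ be the total weight of the edges at vertex $x$.

Both parts of Theorem 1 use the following construction, with integer parameters $M$ and $n_x\ge M\omega_x$.

*Metric.* Each vertex $x$ has $n_x$ *clones*. The depot is joined by unit edges to several *hubs*, each having a *shift* in $\mathbb Z_q$. Below every hub there is a leaf for each edge $e=(u,w)$ and each pair of clones $\hat u,\hat w$. It is attached by an edge of length $M\omega_e/(n_un_w)$, which we call the length of the leaf. The leaves of a hub have total length $M$, and those involving a given clone have total length at most $1$.

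*Vehicles.* A *label vehicle* has a type $(\hat x,i)$, where $\hat x$ is a clone and $i\in\mathbb Z_q$. At a hub of shift $h$ it holds label $i+h$. Two label vehicles are a *consistent pair* for a leaf if they belong to its two clones and their labels at its hub satisfy its edge.

*Customers.* A customer $v$ at leaf $(e,\hat u,\hat w)$ carries a function $g_v:\mathbb Z_q\to\{0,1\}$. It *favors* the vehicles of $\hat u$ holding a label $a$ with $g_v(\pi_e(a))=0$, and those of $\hat w$ holding a label $b$ with $g_v(b)=1$.

Every customer favors exactly one member of each consistent pair for its leaf. On the other hand, consider at most $r$ vehicles that include no consistent pair. Then we can make $v$ favor none of them by prescribing at most $r$ values of $g_v$.

**Lemma 5.** *Suppose that the value is at most $1/(4r^2)$, and that the fleet has at most $5M$ vehicles per hub. In any solution of makespan at most $r/10$, at least half of the total leaf length lies in leaves that are served by at most $r$ vehicles, including no consistent pair.*

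*Proof.* For a hub, let $A$ be the number of vehicles serving customers below it. Let $A'$ be the sum, over its leaves, of the length times the number of serving vehicles. A tour traverses each tree edge that it uses at least twice. So the average of $A+A'$ over the hubs is at most $5M\cdot r/20=rM/4$.

Discard the leaves served by more than $r$ vehicles. Also discard those with a clone of which more than $r$ vehicles visit the hub. The discarded length is at most $(A+A')/r$, which is at most $M/4$ on average.

Now fix a hub. For each vertex, pick a random clone and then a random vehicle of that clone visiting the hub, if there is one, and take its label. A remaining leaf that is served by a consistent pair contributes at least $\omega_e/(n_un_wr^2)$ to the expected satisfied weight. Hence such leaves have total length at most $M/4$. □

*Proof of Theorem 1(a).* By [5, Corollary 1.4], it is NP-hard to distinguish value $1$ from value at most $(\ln\nu)^{-3}$, where $\nu$ bounds the numbers of vertices, edges and labels. Set
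$$N=\nu^8,\qquad\delta=\max\{\sigma(N),1/\nu\},\qquad\ell=\ln(1/\delta),\qquad r=\lfloor\ell/4\rfloor.$$
The ratio to be excluded is at most $8\gamma\ell$. No ratio below $1$ is possible, so for small $\gamma$ we may assume $\ell\ge16$.

Take $M=2\nu^2$ and $n_x=\lceil M\omega_x\rceil+\nu$. Then there are at most $3M$ clones, and each leaf has length at most $1/\nu$. Use one hub of each shift, one label vehicle of each type, and $M$ *spare* vehicles per hub. There are at most $36\nu^6$ leaves and $8\nu^3$ vehicles.

Each leaf receives $s=\lceil\delta^{-1/2}\ln\nu\rceil$ customers with independent uniformly random functions. Let $p_{kv}=1-\delta$ if $v$ favors $k$, and $p_{kv}=\delta$ otherwise. Pad the instance to size $N$ with customers at the depot having $p_{kv}=1/2$; with high probability they can all be served for free. For every choice of the functions, the instance is $\sigma$-smooth.

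Suppose first that a labeling $f$ satisfies all edges. Send vehicle $(\hat x,i)$ to the leaves of $\hat x$ below the hub of shift $f(x)-i$. These tours have length at most $4$, and every leaf is visited by a consistent pair. Call a customer *lost* if the member of this pair that it favors is incompatible with it.

Let $b=\lfloor(\ln\nu)/\ell\rfloor\ge(\ln\nu)/(2\ell)$. A leaf has $100b$ or more lost customers with probability at most
$$\Big(\frac{es\delta}{100b}\Big)^{100b}\le\delta^{25b}\le\nu^{-12}.$$
So with high probability the lost customers of every leaf split into at most $100$ groups of size at most $b$.

A spare vehicle is compatible with a whole group with probability at least $\delta^b\ge1/\nu$. With high probability, every group therefore has such a vehicle among the $M$ spares of its hub. Give the group to a uniformly random one of them. By symmetry, a fixed spare is sent to a leaf of its hub with probability at most $100/M$, independently over leaves. Leaves have length at most $1/\nu$, so by the Chernoff bound its total leaf length exceeds $200$ with probability $e^{-\Omega(\nu)}$. Thus $OPT\le402$ with high probability.

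Suppose next that the value is at most $(\ln\nu)^{-3}\le1/(4r^2)$. Fix a leaf and at most $r$ vehicles that include no consistent pair for it. Each customer of the leaf is incompatible with all of them with probability at least $((1-\delta)/2)^r\ge\delta^{1/4}$, independently. So these vehicles can serve the leaf with probability at most $\nu^{-e^{\ell/4}}$.

There are at most $\nu^{7+\ell}$ choices of the leaf and the vehicles, and $e^{\ell/4}\ge\ell+8$. With high probability no choice works, and Lemma 5 gives $OPT>r/10$.

For small $\gamma$ we have $402\cdot8\gamma\ell\le r/10$, so the algorithm would distinguish the two cases. □

*Proof of Theorem 1(b).* Start from a 3SAT formula of size $\nu$, and let $r=\lfloor\frac12\ln\ln\nu\rfloor$. Parallel repetition of bounded-occurrence gap 3SAT [8, 17] gives, in time $\nu^{O(\log r)}$, a label cover instance with equal edge weights whose degrees and number of labels are $r^{O(1)}$. Its value is $1$ if the formula is satisfiable, and at most $1/(4r^2)$ otherwise.

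Let $M$ be the number of edges and $n_x$ the degree of $x$. Use $\nu$ hubs of each shift, $2\nu$ label vehicles of each type, and $\lceil Mq\nu/r\rceil$ *universal* vehicles. This gives at most $5M$ vehicles per hub.

Choose $s=\lceil\sqrt{\ln\nu}\rceil$ random functions, and put one customer for each of them at every leaf. With probability at least $1-(2q+1)^re^{-s2^{-r}}=1-o(1)$, every prescription of at most $r$ values is met by one of the functions.

Let $p_{kv}=1/2$ if $k$ is universal or favored by $v$, and $p_{kv}=0$ otherwise. The universal vehicles ensure that $\eta=\Omega(1/r)\ge1/\ln N$ with high probability.

Suppose that $f$ satisfies all edges. For each type $(\hat x,i)$, go through the $\nu$ hubs of shift $f(x)-i$. At each one, at most $r^{O(1)}s\le\frac12\log_2\nu$ customers favor this type. At least $\nu$ vehicles of the type are still unused, and each is compatible with all these customers with probability at least $\nu^{-1/2}$. So we find one, except with probability $e^{-\sqrt\nu}$. With high probability, $OPT\le4$.

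Now suppose that the value is at most $1/(4r^2)$ and that some solution has makespan at most $r/10$. The universal vehicles visit less than half of the total leaf length. By Lemma 5, some leaf is served only by label vehicles, at most $r$ of them and with no consistent pair. One of its customers favors none of them, which is a contradiction.

Since $r=\Theta(\ln\ln N)$, the result follows. □

### 2.2 General Thinned Instances

*Proof of Theorem 2.* It is NP-hard to approximate set cover within $\frac12\ln\nu$ on instances of size $\nu$ [5, Corollary 1.5]. After adding empty sets, we index the sets as $S_i$ with $i\in\mathbb Z_\nu$. We may assume that the optimum $k$ is known, by trying all values. Define
$$j=\lceil2\log_2\ln\nu\rceil,\qquad\alpha=\big\lfloor(\ln\nu/j^2)^{1/3}\big\rfloor,\qquad\epsilon=2^{-12\alpha j},\qquad D=2^{13\alpha j},$$
$$a=13\alpha j+1,\qquad R=5\alpha a,\qquad P=\lceil\ln^2\nu\rceil,\qquad z=\epsilon D/4.$$
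For large $\nu$ we have $D^R=\nu^{O(1)}$, $RD=\nu^{o(1)}$, $2^j\ge2R$ and $z\ge4\alpha P$.

Let $X$ be the set of elements that are still uncovered. We show that an algorithm of ratio $\alpha$ finds, with probability at least $1/2$, at most $2\alpha jk$ sets covering all but $\epsilon|X|$ elements of $X$. This step can be checked and repeated until it succeeds. Iterating it gives a cover of size at most
$$k\big(\tfrac16\log_2\nu+2\alpha j\big)\le\tfrac k2\ln\nu.$$
Our instances have $\nu\le N\le\nu^{O(1)}$, so this proves the theorem.

*Construction.* The metric is a star with sites $h\in\mathbb Z_\nu$ at distance $1/2$ from the depot. Visiting $t$ sites therefore costs $t$. For each $i\in\mathbb Z_\nu$ there are $jk$ *primary* vehicles, which hold the set $S_{i+h}$ at site $h$.

An *item* is a pair consisting of a site and an element of $X$. An *array* is an $R\times D$ table of items with pairwise distinct sites. Choose $\nu^3$ arrays independently and uniformly. With high probability:

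> $(*)$ For every set $Z$ containing at least an $\epsilon/2$ fraction of the items, some array has at least $z$ items of $Z$ in each row.

Indeed, a table of independent uniform items has distinct sites with probability $1-o(1)$. One of its rows has fewer than $z$ items of $Z$ with probability at most $Re^{-\epsilon D/16}=o(1)$. So each array works for $Z$ with probability at least $1/2$, and there are at most $2^{\nu^2}$ sets $Z$.

Each array has its own grid $\{1,\dots,D\}^R$. Every grid point has $2a$ *point vehicles*, and every axis-parallel line has $2P$ *line vehicles*. For each point $g$ and direction $b$, take the item in row $b$ and column $g_b$, and create a customer $(g,b)$ at its site. This customer is compatible with probability $1/2$ with each of

- the primary vehicles whose set at that site contains the item's element;
- the point vehicles of $g$;
- the vehicles of the line through $g$ in direction $b$.

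All other probabilities are zero.

*The optimum is $1$ with high probability.* Let $S_{i_1},\dots,S_{i_k}$ be a cover. For each $i$ and $t$, send $j$ primary vehicles of index $i$ to site $i_t-i$. At every site, each set of the cover is now held by $j$ vehicles. So customers are left over independently, each with probability at most $2^{-j}$.

If at most $a$ customers of a point are left over, assign them one at a time to unused compatible point vehicles, where possible. Say that a customer *overflows* if it is still unserved. This has probability at most
$$(R2^{-j})^a+2^{-a}\le 1/D.$$

The $D$ customers of a line belong to different points, so they overflow independently. At least $P$ of them overflow with probability at most $1/P!$. Otherwise each of them finds an unused compatible line vehicle, except with probability $2^{-P}$. Since $P\ge\ln^2\nu$, a union bound shows that with high probability every customer is served and every vehicle visits at most one site.

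*A solution of makespan $\alpha$ gives the required sets.* At least half of the sites are visited by at most $2\alpha jk$ primary vehicles. Suppose that at each of these sites, the sets held by the visitors miss more than $\epsilon|X|$ elements. Then the missed items form a set $Z$ as in $(*)$.

So some array has a subgrid of $z^R$ points, none of whose $Rz^R$ customers is served by a primary vehicle. The customers of one point lie at distinct sites, as do those of one line. Hence each point or line vehicle serves at most $\alpha$ customers, and
$$Rz^R\le2a\alpha\cdot z^R+2P\alpha\cdot Rz^{R-1}\le\Big(\frac25+\frac12\Big)Rz^R.$$
This is a contradiction, so one of the sites supplies the required sets. □

## 3 An Approximation Algorithm for Noisy VRPCC

In this section, we prove Theorem 3. We first note that noise does not close the integrality gap of the natural relaxation.

*Example:* Take $m=\sqrt n$ vehicles and a star with $m$ sites at distance $1/2$ from the depot. Put $\sqrt n$ customers at each site, and let every $p_{kv}$ be $1/2$. With high probability each site needs $\Omega(\log n)$ vehicles, so $OPT=\Omega(\log n)$. Yet sending every vehicle to every site to the extent $3/m$ is a fractional solution of makespan $3$.

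We therefore need new valid inequalities. Assume $N\ge3$, and define
$$Q=\Big\lceil\frac{10\ln N}{\sigma}\Big\rceil,\qquad\lambda=\ln Q,\qquad\kappa=\Big\lceil100\lambda+\sqrt{\lambda\ln(1/\eta)}\Big\rceil.$$
Note that $Q\ge20\ln N$. A feasible instance has $\eta\ge1/m$, which gives $\kappa\le Q^2$.

A *level* is one of $1,2,4,\dots,J$, where $J$ is the smallest power of two that is at least $\ln N$. Let $W_j=\{v:|K_v|\ge j\}$. We write $c(v,T)$ for the distance from $v$ to the nearest node of $T$, and $\mathrm{Ball}(v,r)$ for the set of nodes within distance $r$ of $v$.

### 3.1 Noise Forces Redundancy

A *pattern* of size $M\ge0$ is a set of $M$ pairs, each consisting of a vehicle and a ball. Vehicle $k$ *reaches* $v$ if $v$ lies in a ball paired with $k$, or if $k$ appears in no pair. Let $a(v)$ be the number of vehicles in $K_v$ that reach $v$.

**Lemma 6.** *In a $\sigma$-thinned instance, the following holds with probability at least $1-N^{-2}$. For every $M$, every pattern of size $M$ with $a(v)\ge1$ for all $v\in V^+$ satisfies*
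$$\sum_{v\in V^+}Q^{-a(v)}\le4(M+1)\ln N.\tag{1}$$

*Proof.* Fix a pattern. The variables $a(v)$ are independent. Each is a sum of independent Bernoulli variables with means $p_i\le1-\sigma$. For one customer, let $\mu=\sum_ip_i$ and $p^0=\Pr[a(v)=0]$.

If $\mu\le4\ln N$, then
$$\mathbb E\,Q^{-a(v)}=p^0\prod_i\Big(1+\frac{p_i}{Q(1-p_i)}\Big)\le p^0e^{\mu/(Q\sigma)}\le p^0e^{0.4}\le\tfrac32p^0.$$
Otherwise $\mathbb E\,Q^{-a(v)}\le e^{-\mu/2}\le N^{-2}$. In both cases,
$$\mathbb E\big[\mathbf 1_{a(v)\ge1}\,Q^{-a(v)}\big]\le p^0/2+N^{-2}.$$
As $e^y\le1+2y$ on $[0,1]$, we obtain
$$\mathbb E\big[\mathbf 1_{a(v)\ge1}\exp(Q^{-a(v)})\big]\le(1-p^0)+p^0+2N^{-2}=1+2N^{-2}.$$

The product of these expectations over all customers is at most $2$. By Markov's inequality, the pattern violates the claim with probability at most $2N^{-4(M+1)}$. There are at most $N^{3M}$ patterns of size $M$, and a union bound completes the proof. □

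From now on, we fix a feasible instance that satisfies the conclusion of Lemma 6. The proof of Theorem 3 uses no other property of the noise. The next lemma gives each customer of $W_j$ a fractional set of $j$ backup vehicles, without burdening any single vehicle.

**Lemma 7.** *Let $\{T_k^*\}$ be the tours of a solution of makespan at most $B$, and let $j\ge2$. Then $|V^+\setminus W_j|\le Q^{j+1}$. Moreover, there are numbers $g_{kv}\in[0,1]$, for $v\in W_j$ and $k\in K_v$, such that*
$$\sum_kg_{kv}=j\quad\forall v\in W_j,\qquad\sum_vg_{kv}\,c(v,T_k^*)\le13jQ^j(\ln N)^2B\quad\forall k\in K.$$

*Proof.* The first claim follows from (1) for the empty pattern.

For the second, we use the minimax theorem. It suffices to meet the bound on average over $k$, for any given probability vector $w$ on $K$. Let each $v\in W_j$ choose the $j$ compatible vehicles with the smallest values of $w_kc(v,T_k^*)$. Let $\theta_v\le B$ be the largest of these $j$ values. The average load is then at most $j\sum_v\theta_v$.

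Fix $\theta\in(0,B]$. For each $k$ with $w_kB>\theta$, cover the nodes of $T_k^*$ by balls of radius $\theta/w_k$ centered on $T_k^*$, and pair these balls with $k$. At most $\lceil w_kB/\theta\rceil\le2w_kB/\theta$ balls are needed. The resulting pattern has $M+1\le3B/\theta$.

Every customer is reached by the vehicle that serves it, so (1) applies. Also, whenever $k$ reaches $v$ we have $w_kc(v,T_k^*)\le\theta$. Thus $\theta_v>\theta$ implies $a(v)<j$, and by (1) at most $12Q^j(\ln N)B/\theta$ customers have $\theta_v>\theta$. Therefore
$$\sum_v\theta_v\le B+\int_{B/n}^B\frac{12Q^j(\ln N)B}{\theta}\,d\theta\le13Q^j(\ln N)^2B.\qquad\square$$

### 3.2 A Linear Program with Backups

Let $\Delta=\max_vc_{0v}$, which we may assume is positive. Then $2\Delta\le OPT\le2n\Delta$. For a guess $B\ge2\Delta$, define the set of radii
$$\mathcal R=\{0\}\cup\{B/2^i:0\le i\le\lceil\log_2n\rceil\}.$$

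The variable $x_e^k\ge0$ measures the use of edge $e$ by vehicle $k$. For each level $j$, customer $v\in W_j$, vehicle $k\in K_v$ and radius $r\in\mathcal R$, there is a variable $f_{kvr}^j\ge0$. It indicates that $k$ is one of the $j$ vehicles chosen for $v$ and passes within distance $r$. At level $1$ only $r=0$ is allowed. We write $\delta(S)$ for the set of edges leaving $S$.

$$\textbf{LP}(B):\qquad\sum_ec_ex_e^k\le B\qquad\forall k\tag{2}$$
$$x^k(\delta(S))\ge2\sum_{r'\le r}f_{kvr'}^j\qquad\forall j,k,v,r,\quad\mathrm{Ball}(v,r)\subseteq S\subseteq V^+\tag{3}$$
$$\sum_rf_{kvr}^j\le1\qquad\forall j,k,v\tag{4}$$
$$\sum_{k,r}f_{kvr}^j=j\qquad\forall j,\ v\in W_j\tag{5}$$
$$\sum_{v,r}r\,f_{kvr}^j\le Q^{3j}B\qquad\forall j,k.\tag{6}$$

Constraints (3) can be separated by minimum cut computations, so the program is solvable in polynomial time.

**Lemma 8.** *$\mathrm{LP}(B)$ is feasible for every $B\ge OPT$.*

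*Proof.* Let $x^k$ count the edges of the optimal tour $T_k^*$, and use the optimal assignment at level $1$. At level $j\ge2$, put the value $g_{kv}$ from Lemma 7 on the smallest $r\in\mathcal R$ with $r\ge c(v,T_k^*)$. Then (2)–(5) hold. Since $r\le2c(v,T_k^*)+B/n$, the left side of (6) is at most
$$26jQ^j(\ln N)^2B+B\le Q^{j+3}B\le Q^{3j}B.\qquad\square$$

To turn $x^k$ into tours, we use the following result.

**Theorem 9** ([2]; algorithmic version in [14])**.** *Consider a rooted digraph with rational arc capacities, in which the in-capacity and out-capacity of every node are equal. One can compute in polynomial time a distribution over out-arborescences at the root with two properties. Each arc appears with probability at most its capacity. Each node $u$ appears with probability at least the minimum of $1$ and the maximum flow value from the root to $u$.*

**Lemma 10.** *Given a solution of $\mathrm{LP}(B)$ and a vehicle $k$, we can compute in polynomial time a distribution over trees $F$ containing the depot such that $\mathbb E\,c(F)\le2B$ and*
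$$\Pr[c(v,F)\le2Qr]\ge\sum_{r'\le r}f_{kvr'}^j\qquad\forall j,v,r.\tag{7}$$

*Proof.* Fix $r\in\mathcal R$, and let $z_v\le1$ be the maximum over $j$ of the right side of (7). Customers within distance $2Qr$ of the depot satisfy (7) automatically. Scan the others in nonincreasing order of $z_v$. Make a customer a *leader* if it is farther than $2Qr$ from all earlier leaders. It then suffices that $F$ contains each leader $u$ with probability at least $z_u$.

By (3), the capacities $x^k$ support a flow of value $2z_u$ from the depot to $\mathrm{Ball}(u,r)$. Add capacity on the edges from this ball to $u$, so that the flow can continue to $u$. This costs at most $2z_ur$.

The balls of radius $Qr$ around the leaders avoid the depot, and their centers are more than $2Qr$ apart. By the triangle inequality, each edge $e$ contributes at most $c_ex_e^k$ to the middle expression below, so
$$\sum_u2z_u(Q-1)r\le\sum_u\int_r^{Qr}x^k\big(\delta(\mathrm{Ball}(u,t))\big)\,dt\le B.$$
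Hence the capacity added for one radius costs at most $B/(Q-1)$.

Do this for all of the at most $Q-1$ radii. The resulting vector $x'$ costs at most $2B$. Replace each edge $e$ by two opposite arcs of capacity $x'_e/2$, and apply Theorem 9. □

A *configuration* $C$ of vehicle $k$ consists of a tour $T_C$ through the depot of length at most $2B$, together with a list $L_C^j\subseteq\{v\in W_j:k\in K_v\}$ for each level $j$. Define the detour $h_C^j(v)=c(v,T_C)$ for $v\in L_C^j$, and $h_C^j(v)=0$ otherwise. We require that
$$h_C^1\equiv0\qquad\text{and}\qquad\sum_vh_C^j(v)\le Q^{5j}B\quad\forall j.\tag{8}$$
For a family of configurations, let $\mathcal C_k$ denote those of vehicle $k$, and let $\mathcal D_v^j$ denote those that list $v$ at level $j$.

**Lemma 11.** *Given a solution of $\mathrm{LP}(B)$, we can compute in polynomial time a family of configurations with weights $y_C>0$ such that $y(\mathcal C_k)\le6$ for all $k$, and $y(\mathcal D_v^j)=j$ for all levels $j$ and all $v\in W_j$.*

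*Proof.* Fix $k$ and its random tree $F$ from Lemma 10. For each pair $(j,v)$, choose an event $E_v^j$ of probability $\sum_rf_{kvr}^j$ on which $c(v,F)$ is as small as possible. Each such choice splits at most one outcome in two, so the number of outcomes stays polynomial. By (7),
$$\mathbb E\big[\mathbf 1_{E_v^j}\,c(v,F)\big]\le2Q\sum_rr\,f_{kvr}^j.$$
In particular, $c(v,F)=0$ on $E_v^1$.

In each outcome, give every pair $(j,v)$ whose event occurs the *size* $c(v,F)/(Q^{5j}B)\le1/2$. By (6), the expected total size is at most $\sum_{j\ge2}2Q^{1-2j}\le1/2$.

Double $F$ and cut the resulting walk into at most $1+2c(F)/B$ paths of length at most $B$ that cover its nodes. Joining their ends to the depot gives tours of length at most $2B$. Attach each occurring pair $(j,v)$ to a tour that contains the node of $F$ nearest to $v$.

Pack the pairs of each tour greedily into bins of capacity one. The number of bins is at most one plus twice their total size. Each bin, together with its tour, is a configuration, and we give it the probability of the outcome as its weight.

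Then $y(\mathcal C_k)\le1+4+1=6$. Each occurring pair lies in exactly one bin, so (5) gives $y(\mathcal D_v^j)=j$. □

### 3.3 Rounding

The complete procedure is given in Algorithm 1.

```
Algorithm 1: Approximation Algorithm for Noisy VRPCC
input : a feasible instance and the noise rate σ
output: a tour for each vehicle, or "fail"
1  Find the least B in {2Δ, 4Δ, 8Δ, ...}, B ≤ 4nΔ, with LP(B) feasible
   (fail if there is none). Compute the configurations of Lemma 11.
2  Each vehicle k makes 6κ independent draws. A draw returns each
   configuration C of k with probability y_C/6, and otherwise nothing.
3  For each customer, find the lowest level at which a drawn configuration
   lists it, and assign it to the vehicle of one such configuration.
4  Build a tour τ_k through the depot and the customers assigned to k,
   by doubling a minimum spanning tree.
5  Cancel every tour longer than 8000κB, and cut it into paths of
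   length at most B.
6  If there are such paths, every vehicle picks one uniformly at random,
   and also serves the compatible unserved customers on it.
7  Return the tours if all customers are served; otherwise fail.
```

For every set $\mathcal D$ of configurations, Step 2 ensures that
$$\Pr[\text{no member of }\mathcal D\text{ is drawn}]\le e^{-\kappa y(\mathcal D)}.\tag{9}$$
Call a customer $v\in W_j$ *$j$-missed* if no member of $\mathcal D_v^j$ is drawn.

Many customers can be missed together, so the sum of a vehicle's detours need not be concentrated. However, customers that tend to be missed together lie near the same undrawn tours, and the vehicle can follow those tours itself. The next lemma makes this precise.

**Lemma 12.** *For every vehicle $k$ and every $1\le t\le Q$,*
$$\Pr\big[c(\tau_k)>2000(\kappa+\lambda t)B\big]\le e^{-\kappa t/2}.$$

*Proof.* Condition on the set $\mathcal S$ of configurations drawn by $k$. For a set of configurations $\mathcal U\supseteq\mathcal C_k$, define
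$$h_{\mathcal U}^j(v)=\sum_{C\in\mathcal S}h_C^j(v)+\sum_{C\in\mathcal U}y_C\,h_C^j(v).$$
We use three further definitions.

- The set $\mathcal U$ is *small* if $y(\mathcal U\setminus\mathcal C_k)<t$.
- A customer $v\in W_j$ is *$j$-open* if $y(\mathcal D_v^j\setminus\mathcal U)\ge j/2$.
- The set $\mathcal U$ is *closed* if, for each level $j<J$, the sum of $h_{\mathcal U}^{2j}(v)$ over the customers that are both $j$-open and $j$-missed is at most $B/Q$.

By (8), every small set satisfies
$$\sum_vh_{\mathcal U}^{2j}(v)\le(6\kappa+6+t)Q^{10j}B\le Q^{10j+3}B.\tag{10}$$

*A small closed set exists with probability at least $1-e^{-\kappa t/2}$.* Start with $\mathcal U_0=\mathcal C_k$. While the current set $\mathcal U$ is small and not closed, take the lowest level $j$ that violates closedness. Pick a $j$-open, $j$-missed customer $v$ with probability proportional to $h_{\mathcal U}^{2j}(v)$, and add $\mathcal D_v^j$ to $\mathcal U$.

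Consider a possible run $(j_1,v_1),\dots,(j_s,v_s)$ that ends with a set that is not small. The run determines the sets $\mathcal U_0,\dots,\mathcal U_s$. It can occur only if no member of $\mathcal U_s\setminus\mathcal C_k$ is drawn. This set has weight at least $t$, and also at least $\sum_ij_i/2$. Its members belong to other vehicles, so (9) applies despite the conditioning.

Given all the draws, step $i$ picks $v_i$ with probability at most $Q\,h_{\mathcal U_{i-1}}^{2j_i}(v_i)/B$. The run therefore has probability at most
$$e^{-\kappa t/2}\prod_{i=1}^s\frac{Q\,h_{\mathcal U_{i-1}}^{2j_i}(v_i)}{B}\,e^{-\kappa j_i/4}.$$
Fix the first $i-1$ steps. By (10) and $\kappa\ge100\ln Q$, the sum of the $i$th factor over all $(j_i,v_i)$ is at most
$$\sum_{j\ge1}Q^{10j+4-25j}\le1/2.$$
Summing over all such runs gives at most $e^{-\kappa t/2}\sum_{s\ge1}2^{-s}=e^{-\kappa t/2}$. Every other run ends with a small closed set.

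*A small closed set yields a short tour.* Fix all the draws and a small closed set $\mathcal U$. Let $\rho=30\lambda$. For the analysis only, make each $C\in\mathcal U$ a *substitute* independently with probability $1-e^{-\rho y_C}\le\rho y_C$. Let $G$ consist of the depot and the tours of $\mathcal S$ and of the substitutes. Then $G$ is connected, and
$$\mathbb E\,c(G)\le2B\big(6\kappa+\rho(6+t)\big).$$

Let $v$ be assigned to $k$. Consider the lowest level at which a member of $\mathcal S$ or a substitute lists $v$. This is at most the level at which $v$ was assigned. If it is level $1$, then $c(v,G)=0$. Otherwise it equals $2j$ for some level $j$, and we know that

- $v$ is $j$-missed, by the rule in Step 3;
- no substitute belongs to $\mathcal D_v^j$;
- $c(v,G)\le h_C^{2j}(v)$, where $C$ is in $\mathcal S$ or is a substitute outside $\mathcal D_v^j$.

Substitutes inside and outside $\mathcal D_v^j$ are chosen independently. Hence
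$$\mathbb E\,c(v,G)\le\sum_{j<J:\ v\text{ is }j\text{-missed}}e^{-\rho\,y(\mathcal D_v^j\cap\mathcal U)}\cdot\rho\,h_{\mathcal U}^{2j}(v).$$

Fix $j$ and sum over $v$. The $j$-open customers contribute at most $\rho B/Q$, because $\mathcal U$ is closed. All others have $y(\mathcal D_v^j\cap\mathcal U)>j/2$, so by (10) they contribute at most
$$\rho\,Q^{-15j}\,Q^{10j+3}B\le\rho B/Q.$$
There are at most $Q$ levels, so the expected cost of joining all customers of $k$ to $G$ is at most $2\rho B$.

Thus some connected graph of length at most $(12\kappa+480\lambda t)B$ contains the depot and all these customers. The shortest tour through them is at most twice as long, and $\tau_k$ is at most twice as long as that tour. □

*Proof of Theorem 3.* By Lemma 8, Step 1 finds $B\le2\,OPT$. Any returned solution has makespan at most $(8000\kappa+2)B=O(\kappa)\cdot OPT$. We show that the algorithm fails with probability at most $1/2$.

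First, consider a customer that is unassigned in Step 3. It is $j$-missed for the highest level $j$ with $v\in W_j$. If $j<J$, then $v\notin W_{2j}$. By Lemma 7 and (9), the expected number of unassigned customers is at most
$$\sum_{j<J}Q^{2j+1}e^{-\kappa j}+ne^{-\kappa J}\le0.1.$$

Next, apply Lemma 12 with $t=Q$. With probability at least $0.9$, every tour $\tau_k$ has length at most $4000Q^2B$.

Apply it again with $t=\lceil(2/\kappa)\ln(Q^6/\eta)\rceil\le Q$. Since $\kappa\ge100\lambda$ and $\kappa^2\ge\lambda\ln(1/\eta)$, we have $\lambda t\le3\kappa$. So each tour is cancelled with probability at most $\eta/Q^6$. With probability at least $0.9$, at most $10\eta m/Q^6$ tours are cancelled.

When these two events hold, the number $P$ of paths in Step 5 satisfies
$$P\le\frac{40000\,\eta m}{Q^4}\le\frac{\eta m}{4\ln N}.$$
A customer on one of these paths has at least $\eta m$ compatible vehicles. It remains unserved in Step 6 with probability at most $(1-1/P)^{\eta m}\le N^{-4}$.

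The total failure probability is at most $0.3+N^{-3}\le1/2$. Running the algorithm $\lceil2\log_2N\rceil$ times reduces it to $N^{-2}$. Together with Lemma 6, this proves the theorem. □

*Proof of Corollary 4.* A feasible instance has $\eta\ge1/m$, which gives the second claim. It also gives $\ln(1/\eta)=O(\lambda)$ when $m<24(\ln N)/\sigma$. For larger $m$, the Chernoff bound shows that a $\sigma$-smooth instance has $\eta\ge\sigma/2$ with probability at least $1-ne^{-\sigma m/8}\ge1-N^{-2}$. Again $\ln(1/\eta)=O(\lambda)$, and the first claim follows. □

## 4 Concluding Remarks

Two gaps remain. For smooth instances with constant $\sigma$, we do not know whether a constant ratio is possible, since Theorem 1(b) uses pairs of probability zero. For thinned instances with constant $\sigma$ and no density assumption, we only place the exponent of $\log N$ between $1/3$ and $1/2$.

We have not optimized the constants or tested the algorithm computationally. Our guarantee covers the random model used in the experiments of [19], but it is not an analysis of the greedy algorithm tested there.
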